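# Motiflets in Subquadratic Time: Every Ratio above √2, and All Lengths at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-Motiflet of a time series of length $n$ is a set of $k$ non-overlapping subsequences of length $l$ whose extent, the largest pairwise z-normalized distance, is as small as possible. Schäfer and Leser introduced this notion and approximated it within a factor of 2 in quadratic time per length. The better ratio $\sqrt2+\varepsilon$ is known for point sets, but takes time $n^{O(1/\varepsilon)}$.

We show that every ratio $c>\sqrt2$ can be reached in time $k^{O(1)}n^{1+2/c^2+\gamma}$, for any constant $\gamma>0$. For $k=n^{o(1)}$ this is subquadratic throughout the range, and about $n^{3/2}$ at ratio 2. The algorithm searches a tree of random filters and moves a subsequence down the tree only after finding it in a conflict. We also approximate the $k$-Motiflets for all $k$ and all $l$ together, within a factor of $2+\varepsilon$, in subquadratic total time. All bounds hold for worst-case inputs.

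## 1 Introduction

Motif discovery (MD) looks for a pattern that occurs repeatedly in a time series (TS). Its simplest version asks for the two most similar subsequences. Schäfer and Leser [1] argued that an analyst usually wants all occurrences of the pattern, and that their number $k$ is easier to choose than a distance threshold. Their $k$-Motiflet is the set of $k$ occurrences with the smallest extent. They select the parameters by inspecting the optimal extent $EF(k,l)$ as a function of $k$ and the length $l$.

Their approximate algorithm tries each subsequence as a center and collects its nearest neighbours. This loses a factor of 2, takes quadratic time, and has to be repeated for each length. The standard remedies work against each other. Approximate neighbour search saves time but raises the ratio above 2. Centers built from several subsequences lower the ratio, but each additional subsequence costs a factor of $n$ [2].

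We show that ratio and time can be improved together. Our contributions are the following three theorems. All algorithms are randomized and succeed with high probability. Hidden constants, including the exponent of $k$, depend on $c$, $\gamma$ and $\varepsilon$.

**Theorem 1 (one length).** *Let $c>\sqrt2$ and $\gamma>0$. Given $k$ and $l$, one can find $k$ non-overlapping subsequences of extent at most $c\cdot EF(k,l)$ in time*
$$k^{O(1)}\,n^{1+2/c^2+\gamma}.$$

The next theorem treats all lengths with the same exponent of $n$. It depends exponentially on $k$. Its benchmark $EF_\varepsilon$ is the optimum among sets whose offsets differ by more than $(\frac12+\varepsilon)l$, where $EF$ requires only $l/2$.

**Theorem 2 (all lengths).** *Let $c>\sqrt2$ and $\gamma,\varepsilon>0$. Given $k$, one can find for every $l$ a set of $k$ non-overlapping subsequences of extent at most $c\cdot EF_\varepsilon(k,l)$, in total time $k^{O(k)}\,n^{1+2/c^2+\gamma}$.*

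Both restrictions disappear at a ratio just above 2.

**Theorem 3 (all lengths and sizes).** *For every $\varepsilon>0$ there is a $\delta>0$ such that one can find, for all $k$ and all $l$, a set of $k$ non-overlapping subsequences of extent at most $(2+\varepsilon)EF(k,l)$, in total time $O(n^{2-\delta})$.*

For fixed $k$, Theorems 1 and 2 hold for every $c>J_k=\sqrt{2-2/k}$, with $J_k^2/c^2$ in place of $2/c^2$. Since $J_2=1$, Theorem 2 gives pair motifs of all lengths within any ratio above 1 in subquadratic time.

## 2 Background and Definitions

A TS is a sequence $T=(t_1,\dots,t_n)$ of integers of absolute value $n^{O(1)}$. As usual for Euclidean hashing, real arithmetic, elementary functions and Gaussian samples have unit cost. The notation $\tilde O$ hides powers of $\log n$.

**Definition 1 (Normalized subsequence).** Let $S_{i;l}=(t_i,\dots,t_{i+l-1})$ have mean $\mu$, and put $V_i(l)=\sum_{j=i}^{i+l-1}(t_j-\mu)^2$. The subsequence is *admissible* if it lies inside $T$ and $V_i(l)>0$. In that case, let
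$$w_i(l)=V_i(l)^{-1/2}\,(t_i-\mu,\dots,t_{i+l-1}-\mu,0,\dots,0)\in\mathbb R^n .$$

**Definition 2 (Distance and extent).** Put $d_l(i,j)=\|w_i(l)-w_j(l)\|$. The *extent* of a set of offsets at length $l$ is the maximum of $d_l$ over its pairs.

The z-normalized Euclidean distance is $\sqrt l\,d_l$. The factor $\sqrt l$ does not affect ratios.

**Definition 3 ($k$-Motiflet [1]).** A set of $k\ge2$ offsets is *feasible* at length $l$ if its subsequences are admissible and any two offsets differ by more than $l/2$. A $k$-Motiflet is a feasible set of minimum extent, and $EF(k,l)$ is that extent. Requiring differences above $(\frac12+\varepsilon)l$ defines $EF_\varepsilon(k,l)$. If no such set exists, no output is required.

Throughout, $J$ is a constant with $J_k\le J<c$. The choice $J=\sqrt2$ works for all $k$. We also fix a small constant $\theta>0$. Losses of a factor $1+O(\theta)$ are absorbed by running the algorithms with a slightly smaller $c$.

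### 2.1 Fixing the radius

Each $lV_i(l)$ is an integer of size $n^{O(1)}$, as is $l$ times the inner product of two centered subsequences. Their squared correlation $\varrho^2$ is therefore a ratio of such integers. Since $d_l^2=2-2\varrho$, every nonzero distance is at least $n^{-O(1)}$.

We try $O(\log n)$ radii $r$, growing by factors of $1+\theta$ until they exceed 2. The smallest is so small that any distance at most $10cr$ is zero. For each $r$, it suffices to return only feasible sets of extent at most $(1+O(\theta))cr$, and to return one whenever the optimum is at most $r$. We then keep the answer for the smallest successful radius.

### 2.2 Sketches

**Lemma 1.** *After $\tilde O(n)$ preprocessing, one can evaluate $\Pi w_i(l)$ for any $i,l$ in time $\tilde O(1)$. Here $\Pi$ is a random linear map into dimension $D=\tilde O(1)$ which, with high probability, preserves all distances among the vectors $w_i(l)$ up to a factor $1\pm\theta$.*

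*Proof.* Define $\Pi_h:\mathbb R^{2^h}\to\mathbb R^D$ by $\Pi_0x=(x,0,\dots,0)$ and
$$\Pi_{h+1}(u,v)=A_h(\Pi_hu,\Pi_hv),$$
where the $A_h$ are independent $D\times2D$ matrices with independent $N(0,1/D)$ entries. Let $\Pi=\Pi_{\lceil\log_2n\rceil}$.

By the chi-square tail bound, $A_h$ changes the squared norm of a fixed vector by a factor outside $1\pm\eta$ with probability at most $2e^{-D\eta^2/8}$. Take $\eta=\theta/(2\lceil\log_2n\rceil)$ and $D=O(\log^3n)$. A union bound over all levels, all blocks and the $O(n^4)$ difference vectors proves the distance guarantee.

Tabulate $\Pi_h$ on every substring of $T$ of length $2^h$, level by level. A zero-padded substring has at most one partly filled block per level, so its sketch takes $O(\log n)$ further matrix-vector products. Treat the all-ones series in the same way. Linearity and prefix sums then give $\Pi w_i(l)$. ∎

## 3 Related Work

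| Method | Ratio | Time | Scope |
|---|---|---|---|
| Enumeration [1] | 1 | $n^{O(k)}$ | one length |
| Nearest neighbours [1] | 2 | $O(kn^2+nk^2)$ | one length |
| Enclosing balls [2] | $\sqrt2+\varepsilon$ | $n^{O(1/\varepsilon)}$ | point sets |
| Theorem 1 | $c>\sqrt2$ | $k^{O(1)}n^{1+2/c^2+\gamma}$ | one length |
| Theorem 2 | $c>\sqrt2$, against $EF_\varepsilon$ | $k^{O(k)}n^{1+2/c^2+\gamma}$ | all $l$ |
| Theorem 3 | $2+\varepsilon$ | $O(n^{2-\delta})$ | all $k$ and $l$ |

**Sets of small diameter.** Without the overlap rule, a $k$-Motiflet is a minimum-diameter $k$-subset of a Euclidean point set. Afshani and Hatami [2] approximate this within $\sqrt2+\varepsilon$ by enumerating balls, in the spirit of core-sets [3]. The constant comes from Jung's theorem. They prove NP-hardness below $\sqrt{4/3}$ and conjecture that $\sqrt2$ is optimal. We know of no earlier subquadratic algorithm for $k$-Motiflets with ratio below 2 that covers every fixed $k$.

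**Hashing.** For $k=2$, our exponent $1+1/c^2$ is that of Andoni and Indyk [4]. Better bounds are known for pairs of a single length [5, 6]. Using the optimal data-dependent hashing of [5] in the center-based algorithm leads to the exponent $1+2/(c^2-2)$, which is below 2 only for $c>2$. Hashing has also been used for exact pair motifs, with running times that depend on the contrast of the input [7, 8].

**Variable length.** VALMOD [9] prunes computations across lengths. Panache [10] maintains upper bounds on nearest-neighbour distances at many lengths in one pass. We know of no earlier worst-case subquadratic constant-factor approximation for all lengths under z-normalization.

**Borrowed tools.** Spherical filters and their arrangement in products or trees come from [11, 12, 13]. The map to the sphere uses random Fourier features [14], as in [13]. Removing points adaptively from a filter recursion appears in the similarity join of [15], with a different rule and purpose. Lemma 1 follows the substring sketches of [16, 17], and Section 5.3 uses color coding [18]. What we add is the lazy search of Section 4 and the reductions across lengths of Section 5.

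## 4 Approximate k-Motiflets by Lazy Filtering

We solve a more general problem, which we will reuse in Section 5.

**Definition 4 (Selection instance).** An instance consists of a radius $r$, a set $X$ of $N\le n^2$ *items* with vectors in dimension $\tilde O(1)$, and $m\le n$ *tasks*. Each task has a family of $k$-subsets of $X$, its *solutions*. These are accessed through an *oracle* that maintains a set $A\subseteq X$, initially empty. We may insert an item, delete an item, close a task, or make a query. A query returns an open task together with one of its solutions inside $A$, or reports that there is none.

A $k$-set is *tight* if its diameter is at most $r$. Two items are *far* if their distance exceeds $cr$.

**Proposition 2.** *With high probability, one can find a solution without a far pair for every task that has a tight solution. This takes $k^{O(1)}n^\gamma(N^{1+J^2/c^2}+m)$ time and oracle operations.*

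### 4.1 Intuition

The probability that a small set passes a random filter is governed by its smallest enclosing ball. A tight set fits into a ball of diameter $\sqrt2\,r$, whereas a far pair needs diameter above $cr$. For $c>\sqrt2$, an entire Motiflet is thus more likely to pass than a single far pair. We can build a tree of filters in which the Motiflet reaches a leaf and all far pairs die out.

Single items, however, multiply on the way down. Computing the contents of all leaves would take time $n^{\Theta(1/(c-\sqrt2))}$ for $c$ near $\sqrt2$.

We therefore let an item wait high in the tree, where all nodes below may use it without testing it. We move it down only when a proposed solution shows that it has a far partner. Near the root there are few copies of items, and near the leaves there are few copies of far pairs. The work at each level is bounded by the smaller of these two numbers.

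### 4.2 Filters

**Lemma 3.** *Fix $\rho\in(J^2/c^2,1)$ and $\gamma>0$. After $\tilde O(N)$ randomized preprocessing, which succeeds with probability at least $1-1/n$, we have a distribution of filters that can be sampled and evaluated on an item in time $\tilde O(1)$. There are an integer $B$ and a real $Q\ge n^{\Omega(1)}$, both at most $k^{O(1)}n^\gamma$, such that:*

1. *$B\cdot\Pr[x\text{ passes}]\le Q^{\rho}$ for every item $x$;*
2. *$B\cdot\Pr[x\text{ and }y\text{ pass}]\le Q^{\rho-1}$ for every far pair $x,y$;*
3. *$B\cdot\Pr[\text{all of }S\text{ passes}]\ge\ln n$ for every tight set $S$.*

*Proof.* Choose $c_1<c$ with $J^2/c_1^2<\rho$.

*Mapping to the sphere.* Take a small constant $\sigma>0$ and $M=O(\log n)$ standard Gaussian vectors $g_j$. Map $x$ to the unit vector
$$M^{-1/2}\big(\cos(\sigma\langle g_j,x\rangle/r),\ \sin(\sigma\langle g_j,x\rangle/r)\big)_{j\le M}.$$
For items at distance $d$, the squared distance of the images has expectation $2-2e^{-\sigma^2d^2/(2r^2)}$. By Hoeffding's inequality, all these squared distances are within $\sigma^4$ of their expectations with probability at least $1-1/n$.

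Pairs at distance at most $r$ then have squared image distance at most $\Delta^2:=\sigma^2+\sigma^4$. For far pairs it is at least $c^2\sigma^2-(1+c^4/4)\sigma^4$. Choose $\sigma$ so small that this is at least $c_1^2\Delta^2$, and that $c_1\Delta<2$. For the rest of the proof, identify items with their images.

*Parameters.* Put
$$\alpha=\frac1{1-J^2\Delta^2/4},\qquad \beta=\frac1{1-c_1^2\Delta^2/4},\qquad \alpha'=1+\rho(\beta-1).$$
Since $(\alpha-1)/(\beta-1)\le J^2/c_1^2<\rho$, we have $\alpha<\alpha'<\beta$. Choose a constant $C$ with $\alpha(1+C^{-1/2})^2<\alpha'$. Let $s$ be the least number with
$$s\ge\frac{\gamma}{2\beta}\ln n+C\ln(2k)$$
for which $B=e^{\alpha's}$ is an integer, and put $Q=e^{(\beta-1)s}$. These values have the stated sizes.

A filter is a standard Gaussian vector $g$. An item $x$ passes it if $\langle g,x\rangle\ge\sqrt{2s}$.

*Items and far pairs.* An item passes with probability at most $e^{-s}$, which gives (1). The midpoint of a far pair has squared norm at most $1/\beta$. If both items pass, so does their midpoint. This has probability at most $e^{-\beta s}$, which gives (2).

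*Tight sets.* Let $z=\sum_{x\in S}\lambda_xx$ be the point of least norm in the convex hull of $S$. As in the proof of Jung's theorem,
$$\|z\|^2=1-\frac12\sum_{x\ne y}\lambda_x\lambda_y\|x-y\|^2\ \ge\ 1-\Big(1-\frac1k\Big)\frac{\Delta^2}2\ \ge\ \frac1\alpha .$$
Minimality gives $\langle z,x\rangle\ge\|z\|^2$ for all $x\in S$. Hence $u=z/\|z\|$ satisfies $\langle u,x\rangle\ge\alpha^{-1/2}$.

Write $g=\xi u+g^\perp$ with $g^\perp\perp u$. By a union bound, with probability at least $1/2$ we have $\langle g^\perp,x\rangle\ge-\sqrt{2\ln(2k)}$ for all $x\in S$. Independently, $\xi$ exceeds
$$\tau=\sqrt\alpha\,\big(\sqrt{2s}+\sqrt{2\ln(2k)}\big)$$
with probability at least $e^{-(\tau+1)^2/2}/\sqrt{2\pi}$. When both events occur, all of $S$ passes. Finally,
$$(\tau+1)^2/2\le\big(\alpha(1+C^{-1/2})^2+o(1)\big)s .$$
The left side of (3) is therefore at least $e^{\Omega(s)}$, which exceeds $\ln n$ for large $n$. ∎

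### 4.3 Lazy Filtering Algorithm

Choose a constant height $H$ with $N^2Q^{(\rho-1)H}\le1/n$. For each level $1,\dots,H$, draw $B$ filters, all independently. A node of depth $j$ is a choice of one filter from each of the first $j$ levels, and its children are its extensions by one more filter. Let $X_v$ be the set of items that pass all filters of $v$. The algorithm never computes these sets.

Each node $v$ has a list $Z_v\subseteq X_v$ of the items *waiting* at $v$. Initially all items wait at the root. Other lists are created when first needed. To *push* an item $x$ at a node $u$, remove it from $Z_u$ and add it to the list of every child of $u$ whose last filter it passes. An item thus waits at no more than one node of any root-to-leaf path.

We call Visit on the root. The oracle's set $A$ is kept equal to the union of the lists on the current path, and each item of $A$ stores the node of that path where it waits.

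**Algorithm 1: Lazy filtering**

```
procedure Visit(v)
    insert the items of Z_v into A
    while the oracle returns an open task and a solution P ⊆ A
        if P has no far pair
            output P and close the task
        else
            take a far pair x, y in P, with x waiting no deeper than y
            let u be the node of the current path where x waits
            if u ≠ v
                push x at u
                delete x from A if it no longer waits on the current path
            else
                call Visit on each child of v, if any      // expand v
                leave the while loop
    delete the items now in Z_v from A
```

#### Complexity

Call $(u,x)$ a *conflict* if $X_u$ contains both $x$ and an item far from $x$. Let $I$ be the number of conflicts in the whole tree. This number depends only on the filters, and not on the oracle's answers.

Consider a far pair $x,y$ chosen by the algorithm. The item $x$ waits at $u$, and $y$ waits at $u$ or at a descendant of $u$. Both therefore belong to $X_u$, so $(u,x)$ is a conflict. An item is pushed at most once at each node, and each node is visited at most once. Hence there are at most $I$ pushes and at most $I$ expansions.

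A push evaluates $B$ filters and creates at most $B$ list entries. An expansion causes at most $B$ visits. Every query leads to an output, a push, an expansion or the end of a visit, and checking its answer takes time $\tilde O(k^2)$. The total cost is $\tilde O\big(k^2(N+m+BI)\big)$.

By Lemma 3 and the independence of the levels, an item lies in at most $Q^{\rho j}$ nodes of depth $j$ in expectation. For a far pair the bound is $Q^{(\rho-1)j}$. The expected number of conflicts at depth $j$ is therefore at most
$$\min\{NQ^{\rho j},\,N^2Q^{(\rho-1)j}\}\ \le\ \big(NQ^{\rho j}\big)^{1-\rho}\big(N^2Q^{(\rho-1)j}\big)^{\rho}=N^{1+\rho}.$$
Thus $\mathbb E[I]\le(H+1)N^{1+\rho}$. We abort a run when it has made more than $20(H+1)N^{1+\rho}$ pushes and expansions. By Markov's inequality, this happens with probability at most $1/10$.

#### $c$-Approximation

Every output has been checked for far pairs. It remains to show that a task with a tight solution $S$ is closed.

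By Lemma 3(3), with probability $1-O(1/n)$ every level has a filter that all of $S$ passes. Then $S\subseteq X_\ell$ for some leaf $\ell$. By the choice of $H$, with probability at least $1-1/n$ no leaf contains a far pair. Assume both events, and that the run is not aborted.

Whenever the oracle is queried at a node $v$, we have
$$X_v\subseteq A.$$
Indeed, an item of $X_v$ starts at the root, and any push at a proper ancestor of $v$ delivers it to the next node towards $v$. Pushes at $v$ itself occur only after $v$ is expanded, and no further query is then made at $v$.

Suppose the task is never closed. At every visited node on the path to $\ell$ we have $S\subseteq A$, so the oracle never reports that there is no solution. Only finitely many outputs and pushes are possible, so the loop ends in an expansion. By induction, $\ell$ is visited and its loop also ends in the expansion branch. This requires a far pair in $Z_\ell\subseteq X_\ell$, a contradiction.

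One run therefore closes the task with probability at least $1/2$. We make $O(\log n)$ independent runs, emptying $A$ between them. Taking $\rho$ close enough to $J^2/c^2$, and using Lemma 3 with $\gamma/2$, proves Proposition 2. ∎

### 4.4 Proof of Theorem 1

The items are the admissible offsets $i$, with vectors $\Pi w_i(l)$. There is one task, whose solutions are the feasible sets.

The oracle keeps $A$ in a balanced search tree. To answer a query, it takes the smallest offset and then repeatedly takes the smallest offset more than $l/2$ beyond the previous one. By induction, its $j$-th choice is no larger than the $j$-th offset of any feasible subset of $A$. It thus finds a feasible set whenever one exists, in time $O(k\log n)$. Proposition 2 and Section 2.1 give the theorem. ∎

After the preprocessing of Lemma 1, the same algorithm runs on any $N$ offsets, at any length, in time $k^{O(1)}n^\gamma N^{1+J^2/c^2}$. After ordinary dimension reduction, it also applies to the point-set problem of [2], with an oracle that returns any $k$ items.

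## 5 Parameter Selection

Learning $k$ and $l$ as in [1] requires the extent function at many lengths. There are $\Theta(n^2)$ subsequences in total, so a subquadratic algorithm cannot inspect them all. Moreover, z-normalized distance is not monotone in $l$: appending a large common spike can make two dissimilar subsequences similar. We first show that a substantial decrease in distance requires an increase in variance.

### 5.1 Changing the Length

**Definition 5 (Stable interval).** An interval of lengths $[a,b]$ is *$\eta$-stable* for $i$ if $S_{i;b}$ is admissible and $V_i(a)\ge(1-\eta)^2V_i(b)$.

Let $P_l$ be the orthogonal projection onto the vectors that have sum zero and are supported on the first $l$ coordinates. For $l\le l'$, the definitions give
$$P_l\,w_i(l')=\sqrt{V_i(l)/V_i(l')}\;w_i(l),\tag{$*$}$$
where the right side is read as zero if $V_i(l)=0$.

In particular, $V_i$ is nondecreasing. Its nonzero values lie between $1/n$ and $n^{O(1)}$. For constant $\eta$, the admissible lengths of an offset therefore split into $O(\log n)$ stable intervals, which binary search finds in time $\tilde O(1)$.

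**Lemma 4.** *Let $[a,b]$ be $\eta$-stable for $i$, and let $a\le l\le l'\le b$. Then $\|w_i(l)-w_i(l')\|\le\sqrt{2\eta}$. If the interval is also $\eta$-stable for $j$, then*
$$d_l(i,j)\le d_{l'}(i,j)/(1-\eta).$$

*Proof.* By $(*)$, $\langle w_i(l),w_i(l')\rangle\ge1-\eta$, which is the first claim. The vectors $u=P_lw_i(l')$ and $v=P_lw_j(l')$ have norms at least $1-\eta$, and
$$d_{l'}(i,j)^2\ge\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,d_l(i,j)^2 .$$
This gives the second claim. ∎

We will apply binary search to tests that need not be monotone. If a test on $[a,b]$ succeeds at $a$, binary search finds a successful $l'$ such that $l'=b$ or the test failed at $l'+1$. We call this a *boundary search*. If the test succeeds throughout $[a,l^*]$, the result satisfies $l'\ge l^*$.

Our algorithms may report one set for a whole interval of lengths. A final sweep over these intervals assigns a set to each covered length.

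### 5.2 Small Radii

When the extent is small, the variances of all members grow at nearly the same lengths. This lets us group the offsets in advance.

**Lemma 5.** *Let $r\le\theta$. In total time $k^{O(1)}n^{1+J^2/c^2+\gamma}$, one can find a feasible set of extent at most $(1+O(\theta))cr$ for every $l$ with $EF(k,l)\le r$.*

*Proof.* Put $V_j(0)=0$, and keep $V_j$ constant once the subsequence reaches the end of $T$. For $1\le a\le n$, let $2^h$ be the largest power of two dividing $a$, and define
$$Y_a=\{j:\ V_j(a-2^h)<(1-\theta)V_j(a+2^h)\}.$$

*The groups are small in total.* For fixed $h$, the dyadic intervals $(a-2^h,a+2^h]$ are disjoint. The inequality therefore holds for only $O(\log n)$ of them for each offset $j$. If it holds for a dyadic interval, it holds for the parent interval, so a top-down search finds them all. Hence $\sum_a|Y_a|=\tilde O(n)$, and all groups are built in time $\tilde O(n)$.

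For $l\ge a$, let $Y_a(l)$ consist of those $j\in Y_a$ for which $[a,l]$ is $3\theta$-stable.

*Every set of small extent lies in a group.* Let $S$ be feasible at $l^*$ with extent at most $r$. We claim that $S\subseteq Y_a(l^*)$ for some $a\le l^*$. Put
$$q_j(l)=\|P_lw_j(l^*)\|=\sqrt{V_j(l)/V_j(l^*)}\qquad(0\le l\le l^*).$$
For each $l$, these numbers differ by at most $\theta$ as $j$ ranges over $S$.

Let $l_h=2^h\lfloor l^*/2^h\rfloor$. This sequence starts at $l^*$ and eventually reaches 0. Fix $i\in S$, take the largest $h$ with $q_i(l_h)\ge1-2\theta$, and put $a=l_h$. Since $l_{h+1}\ne l_h$, the number $a$ is an odd multiple of $2^h$, with $l_{h+1}=a-2^h$ and $l^*<a+2^h$. Every $j\in S$ satisfies
$$q_j(a)\ge1-3\theta\qquad\text{and}\qquad q_j(a-2^h)<1-\theta .$$
The first inequality says that $[a,l^*]$ is $3\theta$-stable for $j$. The second, together with $V_j(l^*)\le V_j(a+2^h)$, gives $j\in Y_a$. This proves the claim.

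*The search.* For each nonempty group, perform a boundary search over $l\in[a,n]$. The test at $l$ runs the algorithm of Section 4.4 on $Y_a(l)$ with radius $r/(1-3\theta)$. If the search ends with a set at length $l'$, report that set for all lengths in $[a,l']$. It is feasible at each of them, and by Lemma 4 its extent there is at most $(1+O(\theta))cr$.

For the set $S$ above and any $l\in[a,l^*]$, we have $S\subseteq Y_a(l)$. The set is feasible at $l$, and by Lemma 4 it has extent at most $r/(1-3\theta)$. With high probability all tests made in $[a,l^*]$ succeed, so $l^*$ is covered.

Each group needs $O(\log n)$ tests, and $\sum_a|Y_a|^{1+J^2/c^2}=\tilde O(n^{1+J^2/c^2})$. ∎

### 5.3 All Lengths $l$

For $r>\theta$, a small additive error in the distances is harmless. Split the admissible lengths of each offset $i$ into $\theta^4$-stable intervals, and split these into dyadic intervals. For each resulting interval $[a,b]$, create an item with offset $i$ and vector $\Pi w_i(a)$. The item is *active* at the lengths in $[a,b]$.

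There are $\tilde O(n)$ items. By Lemma 4, $w_i(a)$ is within $\sqrt2\,\theta^2\le\sqrt2\,\theta r$ of $w_i(l)$ at every active length. We may thus work with the distances between active items, at a loss of a factor $1+O(\theta)$.

*Proof of Theorem 2.* Since $EF\le EF_\varepsilon$, Lemma 5 handles the radii $r\le\theta$. For a larger radius, treat each of $O(\log n)$ length ranges $[L,(1+\varepsilon)L)$ separately.

Divide the real line into cells of width $\varepsilon L/4$. Call two distinct cells *neighbours* if their distance is at most $(1+\varepsilon)L/2$. Each cell has $O(1)$ neighbours. For every $l$ in the range:

- offsets in distinct cells that are not neighbours differ by more than $l/2$;
- offsets that differ by more than $(\frac12+\varepsilon)l$ lie in distinct cells that are not neighbours.

Independently leave each cell blank with probability $1/2$, and otherwise give it a uniform color from $\{1,\dots,k\}$. For each color, draw one of the $O(\log n)$ dyadic interval sizes uniformly. Keep an item if its offset lies in a colored cell whose neighbours are all blank, and its interval has the size drawn for that color.

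The tasks are the lengths in the range. A solution for $l$ consists of $k$ kept items of distinct colors that are active at $l$. By the first property above, every solution is feasible. By the second, the items of a fixed optimal set for $EF_\varepsilon(k,l)$ form a solution with probability $(k\log n)^{-O(k)}$.

The oracle keeps a list of the items of $A$ for each color and dyadic interval. Intervals of one color are equal or disjoint. The number of colors available at $l$ is therefore the number of nonempty lists whose interval contains $l$. We maintain these counts in a segment tree with range addition and a maximum query, adding $\pm1$ when a list becomes nonempty or empty. Closing a task subtracts $k$ at its length. A query finds a length with count $k$ and takes one item of each color. Each operation costs $\tilde O(k)$.

Apply Proposition 2 to $(k\log n)^{O(k)}$ independent colorings. With high probability this serves every length with $EF_\varepsilon(k,l)\le r$. The time bound follows because $(\log n)^{O(k)}\le k^{O(k)}n^{\gamma'}$ for every constant $\gamma'>0$. ∎

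### 5.4 All Sizes $k$

*Proof of Theorem 3.* Take $J=\sqrt2$ and $c=2+\varepsilon/2$, and fix $\rho\in(2/c^2,1/2)$. Let $K=n^\kappa$ for a small constant $\kappa>0$. For $k\le K$ and $r\le\theta$, use Lemma 5. Two cases remain.

**Case $k\le K$ and $r>\theta$.** Use all items of Section 5.3, without coloring. Build the filter tree down to the least depth $j$ with $NQ^{(\rho-1)j}\le1/4$, and compute all nonempty sets $X_v$ explicitly. Here $j=O(1)$ and $Q^{\rho j}\le Q(4N)^{\rho/(1-\rho)}$. The expected cost is thus
$$k^{O(1)}\,n^{1+\rho/(1-\rho)+O(\gamma)},$$
and $\rho/(1-\rho)<1$. Abort if the cost exceeds ten times its expected bound.

Let $S$ be a tight set of items, active and feasible at $l^*$. With probability $1-O(1/n)$, every level has a filter that all of $S$ passes. Let $v^*$ be the node formed by the first such filter on each level. These filters are independent, and each is distributed as a filter conditioned on $S$ passing. An item $y$ far from some $x\in S$ passes one of them with probability at most
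$$\frac{\Pr[x\text{ and }y\text{ pass}]}{\Pr[\text{all of }S\text{ passes}]}\le Q^{\rho-1}.$$
So with probability at least $3/4$, no member of $S$ has a far partner in $X_{v^*}$.

Process each nonempty node $v$ of depth $j$ as follows. The endpoints of its items cut the lengths into $O(|X_v|)$ intervals, on each of which the active set is constant. Sweep through these intervals, keeping the active offsets in a search tree.

In each interval, use binary search and the greedy rule of Section 4.4 to find the largest $l$ at which a feasible set exists. If there is none, move on. If the set found contains a far pair, delete both items from the node and search again. Otherwise, report the set for all lengths from the start of the interval up to $l$. A node costs $\tilde O(k^2|X_v|)$.

At $v^*$, no member of $S$ is ever deleted, so one of the reports covers $l^*$. A run thus succeeds for $l^*$ with probability above $1/2$, and $O(\log n)$ runs suffice for all lengths.

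**Case $k>K$.** Sample $O((n/K)\log n)$ offsets as centers. With high probability, for every $k>K$ and every $l$, a fixed optimal set contains one of them.

Fix a center $p$ and a radius $r$. For each offset $i$, split the lengths at which both $p$ and $i$ are admissible into $O(\log n)$ intervals that are $\theta$-stable for both. In each interval $[a,b]$, perform a boundary search with the test that the sketched distance is at most $(1+\theta)r/(1-\theta)$. If it returns $l'$, declare $i$ *close* at the lengths in $[a,l']$. By Lemma 4, $i$ is close whenever $d_l(p,i)\le r$, and only when $d_l(p,i)\le(1+O(\theta))r$.

Sweep through all lengths, keeping the close offsets in a search tree. At each $l$, greedily find a largest subset whose offsets differ by more than $l/2$. Its extent is at most $(2+O(\theta))r$. If $p$ belongs to a $k$-Motiflet of extent at most $r$, the subset has at least $k$ members.

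Such a subset has $O(n/l)$ members, so the sweep takes time $\tilde O(n+\sum_ln/l)=\tilde O(n)$. For each $(l,r)$, store the largest subset over all centers. The answer for size $k$ is given by its first $k$ members. This case costs $\tilde O(n^2/K)$ in total.

**Total time.** For sufficiently small $\gamma$, there is a constant $\delta'>0$, independent of $\kappa$, such that all cases together take time
$$K^{O(1)}n^{2-\delta'}+\tilde O(n^2/K).$$
Choosing $\kappa$ small enough proves the theorem. ∎

## 6 Conclusion

For $k=n^{o(1)}$, every ratio above Jung's constant $\sqrt2$ can be reached in less time than it takes to write down the distance matrix. The whole extent function, over all sizes and lengths, can be approximated within $2+\varepsilon$ in subquadratic time as well.

These are asymptotic results. The exponent of $k$ in our analysis is large, and we have not implemented the algorithms. We leave open whether a ratio below 2 is possible in subquadratic time for every $k$, and whether Theorem 2 needs its exponential dependence on $k$ or its slack in the overlap rule.

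## References

[1] P. Schäfer and U. Leser. Motiflets – Simple and accurate detection of motifs in time series. arXiv:2206.03735, 2022.

[2] P. Afshani and H. Hatami. Approximation and inapproximability results for maximum clique of disc graphs in high dimensions. *Information Processing Letters*, 2008. arXiv:cs/0701009.

[3] M. Bădoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. STOC 2002.

[4] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

[5] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.

[6] J. Alman, T. M. Chan and R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.

[7] M. Ceccarello and J. Gamper. Fast and scalable mining of time series motifs with probabilistic guarantees. *PVLDB* 15(13), 2022.

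[8] M. Ceccarello, F. P. Monaco and F. Silvestri. MOMENTI: Scalable motif mining in multidimensional time series. *PVLDB* 18(10), 2025.

[9] M. Linardi, Y. Zhu, T. Palpanas and E. Keogh. Matrix profile goes MAD: Variable-length motif and discord discovery in data series. arXiv:2008.13447, 2020.

[10] T. S. Ranade. Panache: One-pass motif discovery at every window length. arXiv:2607.17481, 2026.

[11] A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.

[12] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[13] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

[14] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS 2007.

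[15] T. Christiani, R. Pagh and J. Sivertsen. Scalable and robust set similarity join. ICDE 2018.

[16] P. Indyk, N. Koudas and S. Muthukrishnan. Identifying representative trends in massive time series data sets using sketches. VLDB 2000.

[17] P. Uznański. Approximating text-to-pattern distance via dimensionality reduction. CPM 2020.

[18] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM* 42(4), 1995.
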